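\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bfseries Regression on a manifold by fully connected deep neural networks: a short proof via polynomial minorants}

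\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Least squares regression with fully connected ReLU networks is studied for a predictor that takes its values in a $d^*$-dimensional Lipschitz-manifold. Kohler, Langer and Reif proved that for a $(p,C)$-smooth regression function the expected $L_2$ error is at most of order $(\log n)^6\, n^{-2p/(2p+d^*)}$. A short proof of their theorem is given. Each local Taylor polynomial is lowered so that it stays below the target function everywhere. A maximum then picks a good polynomial by itself, and the approximating network reduces to a list of simple features, one linear map and one maximum.

\section{Introduction}

One explanation for the success of deep neural networks in high dimensions is that they adapt to low-dimensional structure in the data. Nonparametric regression offers a setting in which this can be proved. Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent and identically distributed (i.i.d.) in $\Rd\times\R$, with $\EXP\{Y^2\}<\infty$. From the last $n$ pairs one computes an estimate $m_n$ of the regression function $m(\bx)=\EXP\{Y\mid\bX=\bx\}$, and judges it by the $L_2$ error
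\[
\int|m_n(\bx)-m(\bx)|^2\,\PROB_\bX(d\bx).
\]
Smoothness of $m$ is measured as follows.

\begin{definition}
Let $C>0$ and $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A function $f:\Rd\to\R$ is \emph{$(p,C)$-smooth} if each of its partial derivatives $\partial^\ba f$ of order $q$ exists and obeys $|\partial^\ba f(\bx)-\partial^\ba f(\bz)|\le C\|\bx-\bz\|^s$ for all $\bx,\bz\in\Rd$.
\end{definition}

For such functions the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)), which is slow when $d$ is large.

\subsection{Intrinsic dimensionality}

Kohler, Langer and Reif (2021) showed that fully connected networks attain this rate with $d^*$ in place of $d$, up to a logarithmic factor, when $\bX$ lies in a set of the following kind.

\begin{definition}
Let $d^*\in\{1,\dots,d\}$. A compact set $\M\subseteq\Rd$ is a \emph{$d^*$-dimensional Lipschitz-manifold} if there are open sets $U_1,\dots,U_S\subseteq\Rd$ covering $\M$, \emph{parametrizations} $\psi_1,\dots,\psi_S:[0,1]^{d^*}\to\Rd$ and constants $0<C_{\psi,1}\le C_{\psi,2}<\infty$ such that, for every $l$, we have $\psi_l((0,1)^{d^*})=\M\cap U_l$ and
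\begin{equation}\label{bilip}
C_{\psi,1}\|\bt-\bt'\|\le\|\psi_l(\bt)-\psi_l(\bt')\|\le C_{\psi,2}\|\bt-\bt'\|
\qquad(\bt,\bt'\in[0,1]^{d^*}).
\end{equation}
\end{definition}

\subsection{Neural networks}

The activation function is the ReLU $\sigma(t)=\max\{t,0\}$, applied to vectors componentwise.

\begin{definition}
The class $\F(L,r)$ of \emph{fully connected networks} with $L$ hidden layers of $r$ neurons consists of all functions
\[
W_L\circ\sigma\circ W_{L-1}\circ\dots\circ\sigma\circ W_0
\]
with arbitrary affine maps $W_0:\Rd\to\R^r$, $W_1,\dots,W_{L-1}:\R^r\to\R^r$ and $W_L:\R^r\to\R$.
\end{definition}

We call $L$ the depth and $r$ the width, and we allow other input and output dimensions for subnetworks. Depths add when networks are composed, and an affine map placed between them costs no layer. Widths add when networks run in parallel. A number is carried through a layer by $t=\sigma(t)-\sigma(-t)$. Zero weights and $\sigma\circ\sigma=\sigma$ show that $\F(L,r)\subseteq\F(L',r')$ for $L\le L'$ and $r\le r'$.

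The least squares estimate is
\begin{equation}\label{lse}
\tilde m_n=\operatorname*{arg\,min}_{f\in\F(L_n,r_n)}\frac1n\sum_{i=1}^n|Y_i-f(\bX_i)|^2 ,
\end{equation}
where, as in Kohler, Langer and Reif (2021), the minimum is taken to exist.

\subsection{Main results}

We give a new proof of the theorem of Kohler, Langer and Reif (Theorem~\ref{th1}), with their assumptions, their estimate and their bound. Its statistical part is a brief application of two general inequalities, and we leave that part as it is. The difficulty is an approximation problem: a network of width about $N$ and logarithmic depth has to reproduce about $N^2$ local Taylor polynomials.

Earlier proofs let the network find the small cube containing $\bx$ and fetch the Taylor coefficients of that cube. This is a discontinuous operation, so the network fails near the faces of the cubes and has to be repaired. Our network does not find the cube. We replace each Taylor polynomial by a polynomial that is accurate near its centre and lies below the target function on all of $\Rd$. A polynomial evaluated at the wrong place is then harmless inside a maximum. The resulting approximation bound (Theorem~\ref{th2}) holds at every point of $\M$. It is proved in full from Taylor's formula and the standard network for a product.

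\subsection{Related results}

The original approximation proof extends a two-scale construction of Kohler and Langer (2021). It counts the cubes that meet $\M$ on two scales and retrieves Taylor coefficients by two rounds of approximate indicator functions. It then detects points near cube faces with a further network, multiplies by approximate B-splines, and adds up $2^d$ shifted copies. This takes ten lemmas, four of them quoted. We keep the two scales, and the insight that the $N^2$ weights between two layers can hold all the coefficients. None of the steps just listed is needed.

Nagler and Langer (2026, Theorem~3.1) obtain a more general approximation result, which covers sets of low Minkowski dimension and any ratio of width to depth. Their proof uses a network that rounds $\bx$ to a grid, a memorization theorem (based on a projection to the line, piecewise linear interpolation and digit decoding), and the median smoothing of Lu et al.\ (2021). Nagler (2026) simplifies several such components and obtains sharp bounds on the cube. The present proof has no rounding, memorization or smoothing step. It does not give the trade-off between width and depth of these two papers, which Theorem~\ref{th1} does not require.

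Our ingredients have the following precursors.
\begin{itemize}
\item Writing a Lipschitz function as a supremum of cones goes back to McShane (1934). Beck, Jentzen and Kuckuck (2022) realize such maxima by ReLU networks, with one subnetwork per cone. Bal\'azs (2026) builds regression estimates from them that adapt to the intrinsic dimension. Lemma~\ref{le2} is a higher-order, polynomial version of this idea.
\item Sparse networks on low-dimensional sets were analyzed by Schmidt-Hieber (2019) and by Nakada and Imaizumi (2020). The latter already make the target positive, add up cut-off Taylor polynomials over well separated cubes, and take the maximum of these sums. They use one cut-off per polynomial, which leads to width $N^2$.
\item Letting one neuron serve many separated local pieces is a device used by Daubechies et al.\ (2022) for piecewise linear functions of one variable.
\item The product network is due to Yarotsky (2017).
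\end{itemize}
What we add is the observation that polynomial minorants allow $N$ polynomials to share one cut-off, so that all $N^2$ pieces lie in the span of $O(N)$ features.

\subsection{Notation}

We write $\bx=(x^{(1)},\dots,x^{(d)})$, $\|\bx\|$ for the Euclidean norm, and $\|f\|_{\infty,D}=\sup_{\bx\in D}|f(\bx)|$. For $\ba\in\N_0^d$ the symbols $|\ba|$, $\ba!$, $\bx^\ba$ and $\partial^\ba$ have their usual multi-index meaning, and $\|f\|_{C^q(\Rd)}=\max_{|\ba|\le q}\|\partial^\ba f\|_{\infty,\Rd}$ for $f\in C^q(\Rd)$. Truncation is denoted by $T_\beta t=\max\{-\beta,\min\{t,\beta\}\}$, and $T_\beta\F=\{T_\beta f:f\in\F\}$. For points $\bx_1^n=(\bx_1,\dots,\bx_n)$ in $\Rd$, the covering number $\mathcal N_1(\varepsilon,\F,\bx_1^n)$ is the least number of open $\varepsilon$-balls that cover $\F$ in the distance $\frac1n\sum_i|f(\bx_i)-g(\bx_i)|$.

\subsection{Outline of the paper}

Section~\ref{se2} states the rate of convergence and reduces it to an approximation bound. That bound is proved in Section~\ref{se3}. The appendix recalls the product network.

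\section{Main result}\label{se2}

\begin{theorem}[Kohler, Langer and Reif (2021)]\label{th1}
Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be i.i.d.\ in $\Rd\times\R$ with $\EXP\{\exp(c_1Y^2)\}<\infty$ for some $c_1>0$. Suppose that $m$ is $(p,C)$-smooth with $p=q+s$, that $\|m\|_{C^q(\Rd)}<\infty$, and that $\bX$ lies almost surely in a $d^*$-dimensional Lipschitz-manifold $\M$. For sufficiently large constants $c_2,c_3,c_4>0$ put
\[
L_n=\lceil c_3\log n\rceil,\qquad
r_n=\Big\lceil c_4\,n^{\frac{d^*}{2(2p+d^*)}}\Big\rceil,\qquad
m_n=T_{c_2\log n}\,\tilde m_n,
\]
with $\tilde m_n$ from \eqref{lse}. Then there is a constant $c_5>0$ such that, for all $n\ge2$,
\[
\EXP\int|m_n(\bx)-m(\bx)|^2\,\PROB_\bX(d\bx)\le c_5\,(\log n)^6\,n^{-\frac{2p}{2p+d^*}} .
\]
\end{theorem}

We quote the same two statistical inequalities as the original proof. Neither involves the manifold or the smoothness of $m$.

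\begin{lemma}\label{le1}
Let $\EXP\{\exp(c_1Y^2)\}<\infty$, let $m$ be bounded, and let $\beta_n=c_2\log n$ with $c_2$ sufficiently large. Put
\[
H_n=\sup_{\bx_1^n}\,\log\mathcal N_1\Big(\frac1{n\beta_n},\,T_{\beta_n}\F(L_n,r_n),\,\bx_1^n\Big).
\]
There are constants $c_6,c_7$ such that, for all integers $n,L_n,r_n\ge2$,
\begin{align}
\EXP\int|T_{\beta_n}\tilde m_n-m|^2\,d\PROB_\bX
&\le c_6(\log n)^2\,\frac{H_n+1}{n}+2\inf_{f\in\F(L_n,r_n)}\int|f-m|^2\,d\PROB_\bX,\label{oracle}\\
H_n&\le c_7\,\log n\cdot\log(L_nr_n^2)\cdot L_n^2r_n^2.\label{entropy}
\end{align}
\end{lemma}

Inequality \eqref{oracle} is the general bound for truncated least squares estimates of Bagirov, Clausen and Kohler (2009), in the form of Lemma~18 in Supplement~B of Kohler and Langer (2021). Inequality \eqref{entropy} is Lemma~19 of that supplement, a consequence of the VC dimension bound of Bartlett et al.\ (2019).

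\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{th1}}]
Fix $M_0\ge2$ with $M_0^{2p}\ge\|m\|_{C^q(\Rd)}$, and apply Theorem~\ref{th2} below to $f=m$ and
\[
M=\big\lceil M_0\,n^{\frac1{2(2p+d^*)}}\big\rceil .
\]
If $c_3$ and $c_4$ are large enough, then for every $n\ge2$ we have $L_n,r_n\ge2$ and the resulting network belongs to $\F(L_n,r_n)$. Since $\PROB_\bX(\M)=1$, the infimum in \eqref{oracle} is at most $c_{10}^2M^{-4p}\le c_{10}^2\,n^{-2p/(2p+d^*)}$. By \eqref{entropy}, $H_n+1$ is at most a constant times $(\log n)^4\,n^{d^*/(2p+d^*)}$. Inserting both bounds into \eqref{oracle} completes the proof.
\end{proof}

\section{Approximation of smooth functions on a Lipschitz-manifold by a maximum of minorants}\label{se3}

\subsection{An approximation result}

In this section all constants, including those in $O(\cdot)$, depend only on $d$, $p$, $C$ and on $\M$ with its parametrizations.

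\begin{theorem}\label{th2}
Let $\M\subseteq\Rd$ be a $d^*$-dimensional Lipschitz-manifold, let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$, and let $C>0$. There are constants $c_8,c_9,c_{10}$ with the following property. For every $(p,C)$-smooth $f:\Rd\to\R$ and every integer $M\ge2$ with $M^{2p}\ge\|f\|_{C^q(\Rd)}$, some network
\[
\hat f\in\F\big(\lceil c_8\log M\rceil,\lceil c_9M^{d^*}\rceil\big)
\quad\text{satisfies}\quad
\|f-\hat f\|_{\infty,\M}\le c_{10}\,M^{-2p}.
\]
\end{theorem}

\begin{remark}
This contains Theorem~2 of Kohler, Langer and Reif (2021), where both the condition on $M$ and the error bound involve $\|f\|_{C^q(\Rd)}^{4(q+1)}$.
\end{remark}

\subsection{Idea of the proof of Theorem~\ref{th2}}

There are three key steps.
\begin{enumerate}
\item For each point $\bz$, find a polynomial $P_\bz\le f$ that is close to $f$ near $\bz$.
\item Take $O(M^{2d^*})$ points $\bz$ from a fine grid. Using cut-offs on a coarse grid, pack their polynomials into $O(M^{d^*})$ minorants of $f$ whose maximum is close to $f$ on $\M$.
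\item Write these minorants as linear combinations of the same $O(M^{d^*})$ features, and compute the features and the maximum by a network.
\end{enumerate}
We may add $\|f\|_{\infty,\Rd}$ to $f$ and subtract it again in the output layer. So from now on $f$ is $(p,C)$-smooth with
\begin{equation}\label{wlog}
f\ge0\qquad\text{and}\qquad\|f\|_{C^q(\Rd)}\le2M^{2p}.
\end{equation}
We fix
\[
K=C\,d^{\,q},\qquad A=C_{\psi,2}\sqrt{d^*},\qquad
B=\Big\lceil\frac{2\sqrt d\,(A+1)}{C_{\psi,1}}\Big\rceil,\qquad h=\frac A{M^2}.
\]

\subsection{Key step 1 of the proof of Theorem~\ref{th2}: Polynomial minorants}

For $\bz\in\Rd$ let $T_{f,q,\bz}(\bx)=\sum_{|\ba|\le q}\partial^\ba f(\bz)\,(\bx-\bz)^\ba/\ba!$ be the Taylor polynomial, and set
\begin{equation}\label{defP}
P_\bz(\bx)=T_{f,q,\bz}(\bx)-Kh^p\left(1+\frac{\|\bx-\bz\|^{2q+2}}{h^{2q+2}}\right).
\end{equation}
The exponent is even, so $P_\bz$ is a polynomial of degree $2q+2$.

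\begin{lemma}\label{le2}
We have $P_\bz\le f$ on $\Rd$, and $P_\bz(\bx)\ge f(\bx)-4Kh^p$ whenever $\|\bx-\bz\|\le h$.
\end{lemma}

\begin{proof}
Put $t=\|\bx-\bz\|/h$. By Taylor's formula there is a point $\bv$ on the segment from $\bz$ to $\bx$ (with $\bv=\bx$ if $q=0$) such that
\[
|f(\bx)-T_{f,q,\bz}(\bx)|
=\Big|\sum_{|\ba|=q}\big(\partial^\ba f(\bv)-\partial^\ba f(\bz)\big)\frac{(\bx-\bz)^\ba}{\ba!}\Big|
\le K\|\bx-\bz\|^p=Kh^pt^p .
\]
Since $0<p\le2q+2$, we have $t^p\le1+t^{2q+2}$. Therefore
\[
0\le f(\bx)-P_\bz(\bx)\le2Kh^p(1+t^{2q+2}),
\]
which gives both claims.
\end{proof}

\subsection{Key step 2 of the proof of Theorem~\ref{th2}: Packing the minorants}

Let $\psi$ be one of the parametrizations and let $I=\{0,\dots,M-1\}^{d^*}$. For $\bk\in I$ define the cut-off
\begin{equation}\label{defb}
b_\bk(\bx)=\sigma\Big(1-\sum_{i=1}^d\sigma\big(M\,|x^{(i)}-\psi(\bk/M)^{(i)}|-A\big)\Big)\in[0,1].
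\end{equation}
It equals $1$ if $\|\bx-\psi(\bk/M)\|\le A/M$, and it vanishes unless $\|\bx-\psi(\bk/M)\|<\sqrt d\,(A+1)/M$. For $\be\in\{0,\dots,B-1\}^{d^*}$ and $\bj\in I$ set
\begin{equation}\label{defg}
g_{\be,\bj}=\sum_{\bk\in I:\ \bk\equiv\be\ (\mathrm{mod}\,B)} b_\bk\cdot P_{\psi(\bk/M+\bj/M^2)} ,
\end{equation}
where the congruence is read componentwise.

\begin{lemma}\label{le3}
Every $g_{\be,\bj}$ satisfies $g_{\be,\bj}\le f$ on $\Rd$. For every $\bx\in\psi((0,1)^{d^*})$ there are $\be,\bj$ with $g_{\be,\bj}(\bx)\ge f(\bx)-4Kh^p$.
\end{lemma}

\begin{proof}
If $\bk\ne\bk'$ are congruent modulo $B$, then \eqref{bilip} gives
\[
\|\psi(\bk/M)-\psi(\bk'/M)\|\ge C_{\psi,1}B/M\ge2\sqrt d\,(A+1)/M .
\]
So at any point $\bx$ at most one of the cut-offs in \eqref{defg} is nonzero. Thus $g_{\be,\bj}(\bx)=\theta P_\bz(\bx)$ for some $\theta\in[0,1]$ and some $\bz$. By Lemma~\ref{le2} and $f\ge0$, this is at most $\theta f(\bx)\le f(\bx)$.

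Now let $\bx=\psi(\bt)$ with $\bt\in(0,1)^{d^*}$. Let $\bk$ and $\bj$ consist of the first and the second base-$M$ digits of the coordinates of $\bt$, and put $\bz=\psi(\bk/M+\bj/M^2)$. By \eqref{bilip},
\[
\|\bx-\psi(\bk/M)\|\le A/M\qquad\text{and}\qquad\|\bx-\bz\|\le A/M^2=h .
\]
Hence $b_\bk(\bx)=1$. For $\be\equiv\bk\pmod B$ we get $g_{\be,\bj}(\bx)=P_\bz(\bx)\ge f(\bx)-4Kh^p$ from Lemma~\ref{le2}.
\end{proof}

\subsection{Key step 3 of the proof of Theorem~\ref{th2}: Computing the maximum by a neural network}

The only operation that the network carries out approximately is multiplication. The following standard fact (Yarotsky (2017)) is proved in the appendix.

\begin{lemma}\label{le4}
For $\ell,R\in\N$ there is a network of depth $\ell(R+1)$ and width $2\ell+6$ that approximates the product $u_1\cdots u_\ell$ on $[-1,1]^\ell$ with error at most $\ell\,4^{-R}$.
\end{lemma}

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{th2}}]
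Let $\G$ be the family of the functions \eqref{defg} for all $S$ parametrizations, so that $|\G|\le S(BM)^{d^*}$. The sets $\psi_l((0,1)^{d^*})$ cover $\M$, so Lemma~\ref{le3} yields
\begin{equation}\label{envelope}
\Big\|f-\max_{g\in\G}g\Big\|_{\infty,\M}\le4Kh^p=4KA^pM^{-2p}.
\end{equation}
Choose $a\ge1$ such that all parametrizations take their values in $[-a,a]^d$. The network has three parts.

\emph{Features.} For all parametrizations together there are $O(M^{d^*})$ functions
\begin{equation}\label{features}
b_\bk(\bx)\cdot(\bx/a)^\ba\qquad(\bk\in I,\ |\ba|\le2q+2).
\end{equation}
Because $\sigma(|t|-A)=\sigma(t-A)+\sigma(-t-A)$, two layers of width $O(M^{d^*})$ compute all cut-offs exactly and carry $\bx$ along. On $[-a,a]^d$ each feature \eqref{features} is a product of at most $2q+3$ numbers in $[-1,1]$. We apply Lemma~\ref{le4} to all features in parallel, with
\[
R=\lceil(d^*+4q+4+2p)\log_4M\rceil .
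\]
This takes depth $O(\log M)$ and width $O(M^{d^*})$, and gives every feature with error $O(4^{-R})$ on $[-a,a]^d$.

\emph{Linear map.} For $\bz\in[-a,a]^d$, expand $P_\bz$ in the monomials $(\bx/a)^\ba$. By \eqref{wlog} and \eqref{defP}, its coefficients are
\[
O(M^{2p}+h^p+h^{p-2q-2})=O(M^{4q+4}).
\]
By \eqref{defg}, each $g\in\G$ is therefore a linear combination of the features with coefficients $O(M^{4q+4})$. Let $\hat g$ be the same combination of the approximate features. Forming all $\hat g$ costs no layer, and
\begin{equation}\label{ghat}
\|g-\hat g\|_{\infty,\M}=O\big(M^{d^*}\cdot M^{4q+4}\cdot4^{-R}\big)=O(M^{-2p}).
\end{equation}

\emph{Maximum.} We have $\max\{u,v\}=\sigma(u-v)+\sigma(v)-\sigma(-v)$. Taking maxima in pairs, $\lceil\log_2|\G|\rceil$ further layers of width at most $3|\G|$ compute
\[
\hat f=\max_{g\in\G}\hat g .
\]

In total, $\hat f$ has depth $O(\log M)$ and width $O(M^{d^*})$. Since $|\max_g g-\max_g\hat g|\le\max_g|g-\hat g|$, the error bound follows from \eqref{envelope} and \eqref{ghat}.
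\end{proof}

\section*{References}
{\footnotesize
\begin{enumerate}
\item Bagirov, A.~M., Clausen, C., and Kohler, M. (2009). Estimation of a regression function by maxima of minima of linear functions. \emph{IEEE Transactions on Information Theory} \textbf{55}, 833--845.
\item Bal\'azs, G. (2026). Near-optimal delta-convex estimation of Lipschitz functions. \emph{Journal of Machine Learning Research} \textbf{27}(134), 1--41.
\item Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research} \textbf{20}(63), 1--17.
\item Beck, C., Jentzen, A., and Kuckuck, B. (2022). Full error analysis for the training of deep neural networks. \emph{Infinite Dimensional Analysis, Quantum Probability and Related Topics} \textbf{25}, 2150020.
\item Daubechies, I., DeVore, R., Foucart, S., Hanin, B., and Petrova, G. (2022). Nonlinear approximation and (deep) ReLU networks. \emph{Constructive Approximation} \textbf{55}, 127--172.
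\item Kohler, M., and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Annals of Statistics} \textbf{49}, 2231--2249. arXiv:1908.11133.
\item Kohler, M., Langer, S., and Reif, U. (2021). Estimation of a regression function on a manifold by fully connected deep neural networks. arXiv:2107.09532. Published in \emph{Journal of Statistical Planning and Inference} \textbf{222} (2023), 160--181.
\item Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM Journal on Mathematical Analysis} \textbf{53}, 5465--5506.
\item McShane, E.~J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} \textbf{40}, 837--842.
\item Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\item Nagler, T., and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
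\item Nakada, R., and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{Journal of Machine Learning Research} \textbf{21}(174), 1--38.
\item Schmidt-Hieber, J. (2019). Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.
\item Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} \textbf{10}, 1040--1053.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} \textbf{94}, 103--114.
\end{enumerate}
}

\section*{Appendix}

\begin{proof}[\textbf{\upshape Proof of Lemma~\ref{le4}}]
The construction is that of Yarotsky (2017). The tent map $\tau(t)=2\sigma(t)-4\sigma(t-\frac12)$ sends $[0,1]$ into itself. Write $\tau^i$ for its $i$-th iterate. On $[0,1]$ the function $w(t)=t-t^2$ satisfies $4w=\tau+w\circ\tau$. Iterating this identity gives
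\[
\rho_R(t):=t-\sum_{i=1}^R4^{-i}\tau^i(t)=t^2+4^{-R}w(\tau^R(t)),
\]
so $t^2\le\rho_R(t)\le\min\{t,\,t^2+4^{-R}\}$ on $[0,1]$. There $\rho_R$ is computed by $R$ layers of three neurons, where layer $i$ holds $\sigma(\tau^{i-1})$, $\sigma(\tau^{i-1}-\frac12)$ and $\sigma(\rho_{i-1})=\rho_{i-1}$.

Since $|t|=\sigma(t)+\sigma(-t)$ and $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, the function
\[
\mu(u,v)=\rho_R\Big(\frac{|u+v|}2\Big)-\rho_R\Big(\frac{|u-v|}2\Big)\qquad(u,v\in[-1,1])
\]
is computed with depth $R+1$ and width $6$, takes values in $[-1,1]$, and differs from $uv$ by at most $4^{-R}$. Use $\mu$ to multiply in the factors one at a time, carrying the unused ones along with two neurons each. All factors have absolute value at most one, so each of the $\ell-1$ multiplications increases the error by at most $4^{-R}$.
\end{proof}

\end{document}
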